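# Near-Optimal Uniform Error Bounds for Real-Time Gaussian Process Learning in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that is learned while a system operates must be updated quickly and must report how wrong it can be. The LoG-GP of Lederer et al. (2021) combines logarithmic-time updates with a uniform error bound, but this bound does not tend to zero as data accumulate. We propose a forest of polynomial Gaussian process models with a nearly optimal uniform error bound. For Matérn kernels of any fixed smoothness, updates and predictions take worst-case time polynomial in the dimension $d$ and logarithmic in the sample size $N$. On every fixed input sequence, the squared bounds sum in expectation to at most $\operatorname{polylog}N$ times those of exact Gaussian process regression. This factor does not depend on $d$. A deterministic variant remains valid when the inputs depend on the unknown function and on past noise, at the price of a factor polynomial in $d$. It lets event-triggered learning certify any prescribed accuracy with finitely many samples.

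## 1. Introduction

A controller that learns during operation needs a prediction and an error bound at every sampling instant. Gaussian process (GP) regression supplies both (Srinivas et al., 2012; Lederer et al., 2019), but an exact update takes time quadratic in the number of samples.

Lederer et al. (2021) avoid this cost with LoG-GPs, which aggregate small GP experts stored in a random tree. Under balance and overlap assumptions, updates cost $\mathcal O_p(\log N)$ and predictions cost $\mathcal O_p(\log^2N)$. Their Theorem 3.3 bounds the error uniformly through a weighted sum of the experts' standard deviations. However, each expert holds boundedly many samples, so the bound stays above a positive constant. Approximations that provably track the exact posterior have costs that grow with the effective dimension (Calandriello et al., 2019; Ohn, 2026), which is typically a power of $N$ for Matérn kernels. A remedy should also avoid factors exponential in $d$, since LoG-GPs are applied with up to 77 inputs.

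Our main contribution is a uniform error bound that is both computable in logarithmic time and close to the bound of the exact GP on the same data. It improves on Lederer et al. (2021) in three ways.

1. Updates and predictions cost $d^{O(1)}\log N$ in the worst case, for every input sequence (Theorem 3.1).
2. The bound holds at all points and all times. Accumulated along the stream, it is within a dimension-free polylogarithmic factor of the exact GP bound (Theorem 3.2).
3. A deterministic variant is valid under arbitrary feedback and loses only a further factor polynomial in $d$ (Theorem 4.1).

To our knowledge, no earlier method combines the first property with either of the others. The comparison with the exact GP concerns Matérn-type kernels. Validity and convergence extend to all Lipschitz kernels (Remark 4.1).

Section 2 states the problem. Section 3 presents the method and the main theorem, and Section 4 treats feedback. Related work and proofs are in the appendices.

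## 2. Problem Set-up and Benchmark

We observe $y_t=f(x_t)+\epsilon_t$ at inputs $x_t\in\mathbb X=[0,R]^d$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_\epsilon^2)$, $\sigma_\epsilon>0$. An upper bound $N\ge2$ on the number of samples is known.

**Assumption 2.1.** *The function $f$ is a continuous sample from $\mathcal{GP}(0,k)$, where*
$$k(x,x')=\mathbb E\exp\big(-\|x-x'\|^2/(2h^2)\big).$$
*For some $\nu,c_-,c_+>0$, the random length scale $h>0$ satisfies $c_-r^{2\nu}\le\mathbb P(h\le r)\le c_+r^{2\nu}$ for $0<r\le1$.*

The Matérn kernel of smoothness $\nu$ arises when $h^2$ is Gamma distributed with shape and rate $\nu$. Signal variances and ARD length scales are absorbed by rescaling. Constants $C$, and those hidden in $O(\cdot)$, depend only on $\nu,c_\pm,\sigma_\epsilon$. In particular, they never depend on $d$.

Let $\sigma_n^2(x)$ be the exact posterior variance after $n$ samples. For fixed inputs, no predictor has a smaller mean squared error. The uniform bound of the exact GP has leading term $\sqrt\beta\sigma_n(x)$, with $\beta$ of order $d\log N$. Our benchmark is therefore $\beta V_n$, where
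$$V_n=\sum_{t=1}^n\sigma_{t-1}^2(x_t)\ge1 .$$
This quantity adapts to the geometry of the data. For example, if the inputs lie in a ball of a $d_0$-dimensional affine subspace, then
$$V_n\le C'n^{d_0/(2\nu+d_0)}\log(2n),\tag{1}$$
where $C'$ also depends on $d_0$ and the radius. In contrast, an expert with at most $\bar N$ samples has posterior variance at least $\sigma_\epsilon^2/(\sigma_\epsilon^2+\bar N)$ everywhere. The squared LoG-GP bounds thus accumulate at least linearly in $n$. Both facts are verified in Appendix B.5.

## 3. Forests of Polynomial Gaussian Process Models

We perform exact inference in a working model with tree structure, and then bound the error of the resulting predictor under the true prior. We use the parameters
$$p=\lfloor\nu\rfloor,\quad D=\tbinom{d+p}{p},\quad L=\lceil\log_2(2N)\rceil,\quad J=\lceil L/(2\nu)\rceil,\quad r_j=2^{-j}.$$
Note that $1/(CN)\le r_J^{2\nu}\le1/N$.

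Divide $\mathbb X$ into $\lceil R\sqrt d/\tau\rceil^d$ equal subcubes, where $\tau=c(dN)^{-1/\min(\nu,1)}$ and the constant $c$ is fixed in Lemma B.1. Let $\mathbb G$ be the set of their centers. Each point $x$ is rounded to the center $[x]$ of its subcube, and we write $z_t=[x_t]$. For $\delta\in(0,1)$, put
$$\beta=2\log\frac{4N(J+1)|\mathbb G|^2}{\delta}.$$
Then $L\le\beta=O\big(d\log(dN(1+R))+\log(1/\delta)\big)$.

### 3.1. Iterative Forest Construction

Call $A\in\mathbb R^{m\times d}$ *faithful* on a set if $\|u\|\le\|Au\|_\infty\le\sqrt m\|u\|$ for all differences $u$ of its points. If $d\le9L$, take $m=d$ and $A=\sqrt dI$, which is faithful on $\mathbb R^d$. Otherwise take $m=9L$ and independent standard Gaussian entries.

Let $H=2mJ+1$. An index $i\in\{0,\dots,H-1\}$ is *bad* for $z$ if $2^j((Az)_l+i/H)$ is closer than $1/(2H)$ to an integer for some coordinate $l$ and some $0\le j<J$. Since $H$ is odd, the numbers $2^ji/H$ are distinct multiples of $1/H$ modulo one. Each pair $(l,j)$ therefore excludes at most one index. The *color* $i(z)$ is the first index that is not bad. The level-$j$ *key* of $z$ is
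$$\big(i(z),\ \lfloor2^j(Az+i(z)\mathbf 1/H)\rfloor\big).$$
Where $A$ is faithful, points with equal keys are within distance $r_j$. Points with the same color and different keys are at least $r_j/(H\sqrt m)$ apart.

Each node $Q$ has a level $j$, an anchor $c_Q\in\mathbb G$ and $n_Q$ samples. Its parent is $Q^-$. The *path* $Q_0,\dots,Q_J$ of $z$ is found from the top:

- For $j<J$, take the child of $Q_{j-1}$, or the root if $j=0$, that is registered under the level-$j$ key of $z$, provided it exists and its anchor is within $r_j$ of $z$.
- Otherwise, and always for $j=J$, take a new empty node with anchor $z$.

A prediction discards the new nodes. An update keeps them, registers those whose keys are unused among their siblings, and adds the sample to every node of the path. Thus all samples of a node lie within $r_j$ of its anchor, whatever $A$ is. If $A$ is faithful on the rounded inputs, the nodes of level $j<J$ are exactly the classes of samples with equal keys.

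### 3.2. Predicting and Calibrating along a Path

For $\omega\sim\mathcal N(0,I_d)$, define the polynomial kernel
$$\kappa(u,u')=\sum_{q=0}^p\mathbb E\big[(\omega^Tu)^q(\omega^Tu')^q\big].$$
On the unit ball, $\kappa(u,u)\le\bar\kappa:=\sum_{q=0}^p(2q-1)!!$. Let $\varphi(x)\in\mathbb R^D$ list the monomials of degree at most $p$. For a node of level $j$, define $\Sigma_Q$ by
$$k_Q(x,x')=r_j^{2\nu}\kappa\Big(\frac{x-c_Q}{r_j},\frac{x'-c_Q}{r_j}\Big)=\varphi(x)^T\Sigma_Q\varphi(x').$$

In the *working model*, the nodes carry independent vectors $\xi_Q\sim\mathcal N(0,\Sigma_Q)$. We set $\Theta_Q=\Theta_{Q^-}+\xi_Q$, with $\Theta_{Q^-}=0$ at roots. The value at a point $z$ with leaf $Q_J$ is $\tilde f(z)=\varphi(z)^T\Theta_{Q_J}$. Working labels $\tilde y_t$ are these values plus independent noise of variance $\sigma_\epsilon^2$.

Each node stores the likelihood $\exp(-\frac12\Theta^T\Lambda_Q\Theta+\lambda_Q^T\Theta)$ of its samples given $\Theta_Q=\Theta$. The leaf of sample $t$ has $\Lambda_Q=\varphi(z_t)\varphi(z_t)^T/\sigma_\epsilon^2$ and $\lambda_Q=\varphi(z_t)y_t/\sigma_\epsilon^2$. With $B_Q=(I+\Lambda_Q\Sigma_Q)^{-1}$, Gaussian integration gives
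$$\Lambda_Q=\sum_{Q'\text{ child of }Q}B_{Q'}\Lambda_{Q'},\qquad\lambda_Q=\sum_{Q'\text{ child of }Q}B_{Q'}\lambda_{Q'}.\tag{2}$$
A node also stores $\gamma_Q=\min(1,\bar\kappa n_Qr_j^{2\nu}/\sigma_\epsilon^2)$ and the sum $\Gamma_Q$ of these numbers over its subtree.

To predict at $x$, let $z=[x]$ and start from $b=\varphi(z)$ and $\tilde\mu=v=0$. For $j=J,\dots,0$, record $v_j=v$ and then, with $Q=Q_j$, set
$$\tilde\mu\leftarrow\tilde\mu+b^T\Sigma_QB_Q\lambda_Q,\qquad v\leftarrow v+b^T\Sigma_QB_Qb,\qquad b\leftarrow B_Qb.\tag{3}$$
The final values are the working posterior mean $\tilde\mu_n(x)=\sum_{t\le n}a_ty_t$ and variance $v$. The weights $a_t$ do not depend on the labels. Put $w_j=v-v_j$ and
$$S=\sqrt{J+1}\,\Big(\sqrt v+\sum_{j<J}\sqrt{w_j(1+\Gamma_{Q_j})}\Big).\tag{4}$$

The variance $v$ alone is not a safe error measure, because the working model treats nearby nodes as independent. The quantity $S$ allows for the worst possible correlations, but its accumulated square loses a factor $D$. We remove this factor by testing the predictor on random waves.

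Let $\ell(g)=g(z)-\sum_ta_tg(z_t)$ be the prediction error on a noise-free function $g$. Put $\hat h=\min(1,\max(h,r_J))$ and $Z=\mathbb E\hat h^{-2\nu}$. In advance, draw $F=\lceil D^2\beta/L\rceil$ independent *probes* $g_i(x)=\exp(\mathrm i\omega_i^Tx/h_i)$. Here $\omega_i\sim\mathcal N(0,I_d)$, and $h_i$ is independent of $\omega_i$ with density $\hat h^{-2\nu}/Z$ relative to the law of $h$. Treating the values $g_i(z_t)$ as additional label sequences makes $\ell(g_i)$ available through (2) and (3). Define
$$\hat e^2=\frac ZF\sum_{i=1}^F\hat h_i^{2\nu}|\ell(g_i)|^2+Zc_p^2\sqrt{\frac\beta F}\,S^2,\qquad\eta_n(x)=\sqrt\beta\,\big(3\sqrt v+\hat e\big),\tag{5}$$
where $c_p=\sqrt{p+1}\,7^{p/2}\big(\mathbb E(2+2|X|)^{8p+8}\big)^{1/8}$ and $X\sim\mathcal N(0,1)$.

### 3.3. Complexity Guarantees

We count real arithmetic operations, including rounding and elementary functions. The random parameters and $Z$ are prepared before the stream starts.

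**Theorem 3.1.** *For every input sequence and every outcome of the random choices, an update and an evaluation of $(\tilde\mu_n(x),\eta_n(x))$ each take $O(dD^4\beta)$ operations.*

For fixed $\nu,R,\delta$, this is $d^{O(1)}\log N$. No condition on the balance of the trees is needed.

### 3.4. Regression Error Bound

We first consider inputs that are generated without feedback.

**Assumption 3.1.** *The input sequence, the function $f$, the noise sequence and the random choices of the algorithm are mutually independent.*

This admits every deterministic sequence, however clustered or ordered.

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1,*
$$\mathbb P\big(|f(x)-\tilde\mu_n(x)|\le\eta_n(x)\ \ \forall x\in\mathbb X,\ \forall n\le N\big)\ge1-\delta.\tag{6}$$
*Moreover, for every fixed input sequence and every $1\le n\le N$,*
$$\mathbb E\sum_{t=1}^n\eta_{t-1}^2(x_t)\le CL^{6\nu+9}\,\beta\sum_{t=1}^n\sigma_{t-1}^2(x_t),\tag{7}$$
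*where the expectation is over $A$ and the probes.*

In the situation of (1), the average squared bound is at most $\beta n^{-2\nu/(2\nu+d_0)}$ up to logarithms. The algorithm does not need to know $d_0$.

## 4. Safe Event-Triggered Learning under Feedback

In a control loop, the state depends on $f$ and on earlier measurements. A posterior computed as if the inputs were fixed need not then be the conditional law of $f$, so a separate argument is required.

**Assumption 4.1.** *For some filtration $(\mathcal F_t)$, the function $f$ is $\mathcal F_0$-measurable, $x_t$ is $\mathcal F_{t-1}$-measurable, and $\epsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.*

The inputs may thus be chosen with full knowledge of $f$ and of all past noise. We use $A=\sqrt dI$ in every dimension, omit the probes, and report
$$\eta_n^{\rm fb}(x)=C_0\sqrt{DL+\beta}\;S.$$

**Theorem 4.1.** *Under Assumptions 2.1 and 4.1, there is a constant $C_0$ such that (6) holds with $\eta^{\rm fb}$ in place of $\eta$. Updates and predictions take $O((D^3+d)L)$ operations. For every realized input sequence and $1\le n\le N$,*
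$$\sum_{t=1}^n\eta_{t-1}^{\rm fb}(x_t)^2\le\Phi V_n,\qquad\Phi=CD^2d^{3\nu+1}L^{3\nu+6}\beta.\tag{8}$$

**Corollary 4.1.** *Let $\bar\eta>0$, and take a sample only when the bound at the current input exceeds $\bar\eta$. If the inputs remain in a set as in (1), which always holds with $d_0=d$, then at most $(C'\Phi L/\bar\eta^2)^{1+d_0/(2\nu)}$ samples are taken.*

This number is polylogarithmic in $N$, so $N$ can be chosen to exceed it. The sample budget is then never exhausted, however long the system runs. The accuracy $\bar\eta$ may lie below the noise level, whereas Theorem 4.1 of Lederer et al. (2021) ties it to the variance left after one measurement.

**Remark 4.1.** If only the upper inequality in Assumption 2.1 holds, all results remain true with $V_n$ computed from the Matérn-$\nu$ kernel. This covers the squared exponential kernel for every $\nu$. Theorem 4.1 also holds for any $L_k$-Lipschitz kernel with $k(x,x)\le1$. In that case $\nu=1/2$, $V_n$ is computed from the Matérn-$1/2$ kernel, and the constants depend on $L_k$.

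## 5. Conclusion

Logarithmic-time GP learning admits uniform error bounds that nearly match those of exact inference, without exponential dependence on the dimension. The comparison is cumulative: we do not claim it at each individual test point. The predictor is discontinuous, the logarithmic exponents are not optimized, and we have not evaluated the method numerically.

## A. Related Work

### A.1. Global Approximations

Calandriello et al. (2019) approximate posterior variances within constant factors, and Ohn (2026) matches the regret rate of exact inference. Both use representations whose size grows with the effective dimension. Jagdt et al. (2026) give uniform bounds for trigonometric features. Teutsch et al. (2026) give bounds uniform in time and space for exact kernel regression with deterministic inputs.

### A.2. Local Approximations

SkyGP (Yang et al., 2025) is a successor of LoG-GP with experts of bounded size and an error bound of the same form. Kpotufe & Orabona (2013) adapt to intrinsic dimension in logarithmic time for Lipschitz functions. Allison et al. (2026) prove rates for nearest-neighbor GPs on random inputs. These results do not compare a computable uniform bound with the exact posterior on the given stream.

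### A.3. Tree Structures and Borrowed Techniques

The recursions (2) and (3) are multiscale Kalman filtering (Chou et al., 1994). Related tree priors appear in Katzfuss (2017), Cohen et al. (2022) and Ma & Ma (2026). Our partition combines random projection (Johnson & Lindenstrauss, 1984) with the shifted grids of Chan (1998). Multilevel polynomial increments are used by Gaillard & Gerchinovitz (2015), and the probes are importance-sampled random features (Rahimi & Recht, 2007). Identity (14) below is standard; see Zhdanov & Kalnishkan (2010). Janz et al. (2020) apply self-normalized bounds on cells. What we add is the bound (4), its use in (5), and the dimension-free comparison with exact inference.

## B. Proofs

### B.1. Computational Complexity

Given the labels and $\Theta_{Q^-}$, the working law of $\Theta_Q$ is $\mathcal N\big(B_Q^T(\Theta_{Q^-}+\Sigma_Q\lambda_Q),\Sigma_QB_Q\big)$. By induction, before step $j$ of (3), the law of $\tilde f(z)$ given the labels and $\Theta_{Q_j}$ is $\mathcal N(\tilde\mu+b^T\Theta_{Q_j},v_j)$. This justifies (3) and shows that
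$$w_j=\operatorname{Var}(\tilde f(z)\mid\tilde y)-\operatorname{Var}(\tilde f(z)\mid\tilde y,\Theta_{Q_j}).\tag{9}$$

*Proof of Theorem 3.1.* Computing $Az$ costs $O(dL)$. The index excluded by a pair $(l,j)$ is found by rounding and multiplying with the precomputed inverse of $2^j$ modulo $H$. The color and all keys therefore cost $O(mL)$.

Roots are kept in a balanced search tree, with lookup cost $O(mL)$. The key of a child is determined by that of its parent and $m$ bits, so a binary trie finds it in time $O(m)$.

An update changes only the nodes on one path, and only one summand in each sum in (2) and in $\Gamma_Q$. Each level of an update or prediction costs $O(D^3+FD^2)$, including the change of basis that gives $\Sigma_Q$. Evaluating the probes costs $O(Fd)$. Since $F\le2D^2\beta/L$, the claim follows. Without probes, the total is $O((D^3+d)L)$. ∎

### B.2. Uniform Error Bound

Fix the inputs, $A$, $n$ and a query $z$. We regard the query as a further member of the nodes on its path, and identify $\ell$ with the vector $(-a_1,\dots,-a_n,1)$. Let $K_Q$ be the matrix of $k_Q$ on the members of $Q$, padded with zeros, and put $\|\ell\|_Q^2=\ell^TK_Q\ell$. Independence in the working model gives
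$$v=\sum_Q\|\ell\|_Q^2+\sigma_\epsilon^2\|a\|^2,\qquad r_J^{2\nu}\le v\le C.\tag{10}$$
The lower bound comes from the query's own leaf, and the upper bound from the prior variance. Samples outside $Q_0$ have $a_t=0$.

**Lemma B.1.** *Let $\varepsilon=\min(1,\sigma_\epsilon)r_J^\nu$. For small enough $c$, we have $\operatorname{Var}(f(x)-f([x]))\le\varepsilon^2$. With probability at least $1-|\mathbb G|e^{-\beta/2}$, for all input sequences, all $x$ and all $n\le N$,*
$$|f(x)-\tilde\mu_n(x)|\le\Big|\ell(f)-\sum_ta_t\epsilon_t\Big|+2\sqrt{\beta v}.$$

*Proof.* For $\rho=\|x-x'\|\le1$,
$$\mathbb E(f(x)-f(x'))^2\le2\,\mathbb P(h\le\sqrt\rho)+\rho\le C\rho^{\min(\nu,1)}.$$
A subcube is covered by $(3\tau/\rho)^d$ balls of radius $\rho\le\tau$. By Dudley's entropy bound, the expected supremum of $|f(x)-f([x])|$ on it is at most $C\sqrt d\,\tau^{\min(\nu,1)/2}$. Choose $c$ so that this expectation and all standard deviations are at most $\varepsilon/2$. By the Borell–TIS inequality, the supremum exceeds $\varepsilon\sqrt\beta$ with probability at most $e^{-\beta/2}$.

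Outside these $|\mathbb G|$ events, rounding contributes at most $(1+\sqrt N\|a\|)\varepsilon\sqrt\beta$ to the error. By (10), this is at most $2\sqrt{\beta v}$. ∎

For $j<J$, let $\mathbb U_j$ be the samples in $Q_j$ but not in $Q_{j+1}$. Let $\mathbb O_j$ be the proper descendants of $Q_j$ outside the subtree of $Q_{j+1}$.

**Lemma B.2.** *We have $\sum_Q\|\ell\|_Q\le S$ and*
$$\sum_{Q\in\mathbb O_j}\|\ell\|_Q^2+\sigma_\epsilon^2\sum_{t\in\mathbb U_j}a_t^2\le w_j.\tag{11}$$

*Proof.* Let $\mathcal V$ consist of the vectors $\xi_Q$ and the noise variables in the subtree of $Q_{j+1}$. After subtracting the polynomial $\varphi^T\Theta_{Q_j}$, the query value and the labels in $Q_{j+1}$ are functions of $\mathcal V$. The other labels and $\Theta_{Q_j}$ are independent of $\mathcal V$. Hence
$$\mathcal E'=\tilde f(z)-\mathbb E[\tilde f(z)\mid\tilde y,\Theta_{Q_j}]$$
is a function of $\mathcal V$. Let $\mathcal E=\tilde f(z)-\mathbb E[\tilde f(z)\mid\tilde y]$. Then $\mathcal E-\mathcal E'$ has the same components as $\mathcal E$ along the independent variables outside $\mathcal V$. Its variance is $w_j$ by (9), which proves (11).

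For $Q\in\mathbb O_j$, we have $\|\ell\|_Q^2\le\operatorname{tr}(K_Q)\sum_{t\in Q}a_t^2$. By the definition of $\gamma_Q$,
$$\|\ell\|_Q^2\le\gamma_Q\Big(\|\ell\|_Q^2+\sigma_\epsilon^2\sum_{t\in Q}a_t^2\Big).$$
Each sample lies in at most $J$ nodes of $\mathbb O_j$. Cauchy–Schwarz and (11) give $\sum_{Q\in\mathbb O_j}\|\ell\|_Q\le\sqrt{Jw_j\Gamma_{Q_j}}$. The path contributes at most $\sqrt{(J+1)v}$, and the other trees contribute nothing. ∎

Let $g(x)=\exp(\mathrm i\omega^Tx/h)$, with $h$ as in Assumption 2.1 and an independent $\omega\sim\mathcal N(0,I_d)$. Then $\mathbb E\,g(x)\overline{g(x')}=k(x,x')$. The next lemma decomposes this wave along the forest with constants independent of $d$.

**Lemma B.3.** *There are random polynomials $\Delta_Q$ of degree at most $p$, depending only on $(h,\omega)$, the level of $Q$ and the anchors $c_Q,c_{Q^-}$, such that $g(z)=\sum_j\Delta_{Q_j}(z)$ along every path. For any real combination $\ell$ of point evaluations, let $\|\ell\|_Q^2$ be its variance under $k_Q$. Then*
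$$\big(\mathbb E_\omega|\ell(\Delta_Q)|^4\big)^{1/4}\le c_p\hat h^{-\nu}\|\ell\|_Q,\qquad\mathbb E|\ell(\Delta_Q)|^2\le C\|\ell\|_Q^2.\tag{12}$$
*Moreover, $Z\le CL$.*

*Proof.* At level $j<J$, let $T_Q$ be the degree-$p$ Taylor polynomial of $g$ at $c_Q$ if $r_j\le\hat h$, and zero otherwise. Put $\Delta_Q=T_Q-T_{Q^-}$, with $T_{Q^-}=0$ at roots. At leaves, let $\Delta_Q$ be the constant $g(c_Q)-T_{Q^-}(c_Q)$. The sum along a path telescopes to $g(z)$.

Write $u=(x-c_Q)/r_j$ and $o=(c_Q-c_{Q^-})/r_j$, with $o=0$ at roots. Then $\|o\|\le2$. We claim that $\Delta_Q(x)=\sum_{q\le p}\zeta_q(\omega^Tu)^q$ with
$$|\zeta_q|\le\varrho_j(2+|\omega^To|)^{p+1},\qquad\varrho_j=(r_j/\hat h)^{p+1}\mathbf 1\{r_j\le\hat h\}.$$
There are three cases.

- If $\hat h<r_j$, then $\Delta_Q=0$.
- If $r_j\le\hat h<2r_j$, then $T_{Q^-}=0$ and $|\zeta_q|\le1\le2^{p+1}\varrho_j$.
- If $2r_j\le\hat h$, then $\hat h\le h$. With $\vartheta=(r_j/h)\omega^To$, expanding $T_{Q^-}$ at $c_Q$ gives
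$$|\zeta_q|\le\Big(\frac{r_j}h\Big)^q\Big|e^{\mathrm i\vartheta}-\sum_{l\le p-q}\frac{(\mathrm i\vartheta)^l}{l!}\Big|\le\Big(\frac{r_j}h\Big)^{p+1}|\omega^To|^{p+1-q}.$$

This proves the claim.

Let $\psi_q(\omega)=\ell\big((\omega^Tu)^q\big)$, a polynomial of degree at most $q$ in $\omega$. By the definition of $\kappa$, we have $\sum_q\|\psi_q\|_{L^2}^2=r_j^{-2\nu}\|\ell\|_Q^2$. Gaussian hypercontractivity states that $\|\psi_q\|_{L^8}\le7^{q/2}\|\psi_q\|_{L^2}$ in every dimension. Therefore
$$\|\ell(\Delta_Q)\|_{L^4(\omega)}\le\sum_q\|\zeta_q\|_{L^8}\|\psi_q\|_{L^8}\le c_p\varrho_jr_j^{-\nu}\|\ell\|_Q.$$
Since $p+1>\nu$, we have $\varrho_jr_j^{-\nu}\le\hat h^{-\nu}$, which gives the first inequality in (12).

Finally, $\mathbb P(r_i\le\hat h<2r_i)\le Cr_i^{2\nu}$ for $0\le i\le J$. Hence $Z\le C(J+1)$ and
$$\mathbb E\varrho_j^2\le C\sum_{i\le j}(r_j/r_i)^{2p+2}r_i^{2\nu}\le Cr_j^{2\nu},$$
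which gives the second inequality. ∎

*Proof of (6).* Condition on the inputs and $A$, and fix $n$ and $z\in\mathbb G$. Let $e^2=\operatorname{Var}\ell(f)=\mathbb E|\ell(g)|^2$. The variables $Y_i=Z\hat h_i^{2\nu}|\ell(g_i)|^2$ are independent and nonnegative, with mean $e^2$. Apply (12) to the part of $\ell$ supported on each node. Minkowski's inequality and Lemma B.2 then give $\mathbb EY_i^2\le Z^2c_p^4S^4$.

From $\exp(-y)\le1-y+y^2/2$ for $y\ge0$, Chernoff's method yields
$$\mathbb P\Big(\frac1F\sum_iY_i\le e^2-s\Big)\le\exp\Big(-\frac{Fs^2}{2\,\mathbb EY_1^2}\Big).$$
Thus $\hat e\ge e$ except with probability $e^{-\beta/2}$.

The variable $\ell(f)-\sum_ta_t\epsilon_t$ is centered Gaussian with variance at most $e^2+v$. Its absolute value exceeds $\sqrt\beta(e+\sqrt v)$ with probability at most $e^{-\beta/2}$. Together with Lemma B.1, the total failure probability is at most $(2N+3)|\mathbb G|e^{-\beta/2}\le\delta$. ∎

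### B.3. Comparison with Exact Inference

For $B\succeq0$, put $\mathcal I(B)=\log\det(I+B/\sigma_\epsilon^2)$. We use the following standard facts.

- $\mathcal I$ is monotone and subadditive, and $\mathcal I(sB)\le s\,\mathcal I(B)$ for $s\ge1$.
- $\mathcal I(B)$ is at most $\operatorname{tr}B/\sigma_\epsilon^2$ and at most $\operatorname{rank}(B)\log(1+\operatorname{tr}B/\sigma_\epsilon^2)$.
- $\mathcal I(EBE)\le\mathcal I(B)$ for diagonal $E$ with $\|E\|\le1$.
- $\mathcal I(B)\le\mathcal I(B\circ B')$ for every correlation matrix $B'$. This follows from Oppenheim's inequality $\det(X\circ Y)\ge\det X\prod_iY_{ii}$ for $X,Y\succeq0$.

Consider the forest after $n$ samples, with $K_Q$ now restricted to these samples. Put $\Xi=\sum_Q\mathcal I(K_Q)$. The trace bound gives $\Xi\le CN$. Each $K_Q$ has rank at most $D$ and dominates $r_j^{2\nu}\mathbf 1\mathbf 1^T$ on $Q$, so
$$\gamma_Q/C\le\mathcal I(K_Q)\le CDL\gamma_Q.\tag{13}$$
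A superscript $(t)$ marks quantities of the prediction at $x_t$ from the first $t-1$ samples. The path of this prediction is the path into which sample $t$ is then inserted. All these predictions are therefore conditional means in one working model.

**Lemma B.4.** *For all inputs and all $A$,*
$$\sum_tv^{(t)}\le C\Xi,\qquad\sum_t(e^{(t)})^2\le CL\Xi,\qquad\sum_t(S^{(t)})^2\le CDL^4\Xi.$$

*Proof.* Let $M=\sigma_\epsilon^2I+\sum_QK_Q$ be the covariance of the working labels. Their innovations are independent, with variances $\sigma_\epsilon^2+v^{(t)}$. Hence $\det M=\prod_t(\sigma_\epsilon^2+v^{(t)})$ and, for $\mathbf g=(g(z_t))_t$,
$$\sum_t\frac{|\ell^{(t)}(g)|^2}{\sigma_\epsilon^2+v^{(t)}}=\mathbf g^*M^{-1}\mathbf g.\tag{14}$$
The determinant formula, subadditivity and $v^{(t)}\le C$ give the first claim.

For the second, split $\mathbf g$ into its $J+1$ levels by Lemma B.3. For each $j$, the matrix $M$ dominates the block diagonal matrix $\sigma_\epsilon^2I+\sum_{Q\text{ of level }j}K_Q$. Writing $\boldsymbol\Delta_Q$ for the values of $\Delta_Q$ on $Q$, we obtain
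$$\mathbf g^*M^{-1}\mathbf g\le(J+1)\sum_Q\boldsymbol\Delta_Q^*(\sigma_\epsilon^2I+K_Q)^{-1}\boldsymbol\Delta_Q.$$
Apply (12) to real orthonormal eigenvectors of $K_Q$. The summand for $Q$ then has expectation at most $C\operatorname{tr}\big((\sigma_\epsilon^2I+K_Q)^{-1}K_Q\big)\le C\,\mathcal I(K_Q)$. Together with (14), this proves the second claim. No independence between different $\Delta_Q$ is used.

For the third, fix a node $Q$. Let $M^Q=\operatorname{Cov}(\tilde y\mid\Theta_Q)\succeq\sigma_\epsilon^2I$. Let $w_Q^{(t)}\ge0$ be the reduction of $v^{(t)}$ caused by conditioning on $\Theta_Q$ as well. The matrix $M-M^Q\succeq0$ has rank at most $D$ and trace at most $CN$. Therefore
$$\sum_t\frac{w_Q^{(t)}}{\sigma_\epsilon^2+v^{(t)}}\le\sum_t\log\frac{\sigma_\epsilon^2+v^{(t)}}{\sigma_\epsilon^2+v^{(t)}-w_Q^{(t)}}=\log\frac{\det M}{\det M^Q}\le CDL.$$
Cauchy–Schwarz and $w_j\le v$ give $S^2\le(J+1)^3v+(J+1)^2\sum_jw_j\Gamma_{Q_j}$. Since $\Gamma_Q$ never decreases over time, (9) yields
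$$\sum_t(S^{(t)})^2\le CL^3\Xi+CDL^3\sum_Q\Gamma_Q.$$
Finally, $\sum_Q\Gamma_Q\le(J+1)\sum_Q\gamma_Q\le CL\Xi$ by (13). ∎

**Lemma B.5.** *If $A$ is faithful on the rounded inputs, then $\Xi\le CL(mL)^{3\nu+1}V_n$.*

*Proof.* The leaves contribute at most $Nr_J^{2\nu}/\sigma_\epsilon^2\le C$. Fix $j<J$. Let $G_s$ be the squared exponential kernel matrix with length scale $s$ on the rounded inputs, and $G_s[Q]$ its restriction to $Q$.

*Step 1: from polynomials to Gaussian kernels.* By Isserlis' formula, $\kappa$ is a nonnegative combination of the kernels $\|u\|^{q-l}\|u'\|^{q-l}(u^Tu')^l$ with $l\le q\le p$. The coefficients depend only on $p$. In the order of positive semidefinite kernels,
$$(u^Tu')^l\preceq l!\,e^{u^Tu'}=l!\,e^{\|u\|^2/2}e^{\|u'\|^2/2}e^{-\|u-u'\|^2/2}.$$
All diagonal factors are bounded, since $\|u\|\le1$ on $Q$. Put $s_j=r_j/(2H\sqrt{mL})$. The matrix $G_{s_j}$ is the entrywise product of $G_{r_j}$ and a correlation matrix. Hence
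$$\mathcal I(K_Q)\le C\,\mathcal I(r_j^{2\nu}G_{r_j}[Q])\le C\,\mathcal I(r_j^{2\nu}G_{s_j}[Q]).$$

*Step 2: joining the nodes of one color.* Distinct level-$j$ nodes of one color are at least $r_j/(H\sqrt m)$ apart. The entries of $G_{s_j}$ between them are at most $e^{-2L}\le N^{-2}$. On the samples of this color, the block diagonal part of $G_{s_j}$ is therefore at most $G_{s_j}+I/N$. Summing over the $H$ colors gives
$$\sum_{Q\text{ of level }j}\mathcal I(K_Q)\le CH\big(\mathcal I(r_j^{2\nu}G_{s_j})+1\big).$$

*Step 3: returning to $k$.* Let $K^z$ and $K^x$ be the matrices of $k$ on the rounded and original inputs. Assumption 2.1 gives $K^z\succeq c_-s_j^{2\nu}\,\mathbb E[G_h\mid h\le s_j]$. This conditional expectation is the entrywise product of $G_{s_j}$ and a correlation matrix. Hence
$$\mathcal I(r_j^{2\nu}G_{s_j})\le C(r_j/s_j)^{2\nu}\,\mathcal I(K^z).$$
By Lemma B.1, $K^z\preceq2K^x+2K'$, where the covariance $K'$ of the rounding errors has trace at most one. Also
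$$\mathcal I(K^x)=\sum_t\log\big(1+\sigma_{t-1}^2(x_t)/\sigma_\epsilon^2\big)\le CV_n.$$
Thus $\mathcal I(K^z)\le CV_n$. Since $H\le CmL$ and $(r_j/s_j)^2\le C(mL)^3$, summing over $j$ proves the lemma. ∎

*Proof of (7).* Given $A$, the first term of $\hat e^2$ has mean $e^2$. Also $Z\le CL$ and $\sqrt{\beta/F}\le\sqrt L/D$. Lemma B.4 therefore gives
$$\mathbb E\Big[\sum_t\eta_{t-1}^2(x_t)\,\Big|\,A\Big]\le C\beta\big(\Xi+L\Xi+L^{3/2}D^{-1}\cdot DL^4\Xi\big)\le C\beta L^6\Xi.$$
For Gaussian $A$ and a unit vector $u$, we have $\mathbb P(\|Au\|_\infty<1)\le e^{-m/3}$ and $\mathbb P(\|Au\|_\infty>\sqrt m)\le me^{-m/2}\le3e^{-m/3}$. So $A$ fails to be faithful on the rounded inputs with probability at most $2N^2e^{-3L}\le1/N$.

On that event use $\Xi\le CN$, and otherwise use Lemma B.5 with $m\le9L$. This gives $\mathbb E\,\Xi\le CL^{6\nu+3}V_n$ and completes the proof of Theorem 3.2. ∎

### B.4. Learning under Feedback

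*Proof of Theorem 4.1.* The running time was shown in Appendix B.1. Lemmas B.2, B.4 and B.5 hold for each individual input sequence. Hence (8) follows from them with $m=d$ and $DL+\beta\le2D\beta$. For validity, Lemma B.1 leaves the terms $\ell(f)$ and $\sum_ta_t\epsilon_t$.

*The function term.* On an enlarged probability space, write $f=\int\operatorname{Re}g\,dW_1+\int\operatorname{Im}g\,dW_2$ on $\mathbb G$. Here $W_1,W_2$ are independent white noises whose intensity is the law of $(h,\omega)$. Integrating $\Delta_Q$ in the same way gives Gaussian polynomials $\Delta_Q[f]$ that sum to $f$ along paths.

By (12), their covariance is at most $Ck_Q$. Thus $\Delta_Q[f]=\varphi^T\Sigma_Q^{1/2}\chi_Q$, where $\chi_Q$ is centered Gaussian with covariance at most $CI_D$. Gaussian concentration gives $\|\chi_Q\|\le C\sqrt{D+\beta}$ except with probability $e^{-\beta/2}$.

There are at most $(J+1)|\mathbb G|^2$ choices of a level and two anchors. We take a union bound over all of them, so the resulting event does not involve the inputs. On it, Lemma B.2 gives
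$$|\ell(f)|\le\sum_Q\|\chi_Q\|\,\|\ell\|_Q\le C\sqrt{D+\beta}\,S.$$

*The noise term.* We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let the vectors $\phi_t$ be $\mathcal F_{t-1}$-measurable, and put $\mathbf W_n=\sigma_\epsilon^2I+\sum_{t\le n}\phi_t\phi_t^T$. Then, with probability at least $1-e^{-\beta/2}$, for all $n$,
$$\Big\|\sum_{t\le n}\phi_t\epsilon_t\Big\|_{\mathbf W_n^{-1}}^2\le\sigma_\epsilon^2\big(\log\det(\mathbf W_n/\sigma_\epsilon^2)+\beta\big).\tag{15}$$

Fix $z\in\mathbb G$ and $j<J$, and put $\Omega=N(J+1)^2$. Whether $t\in\mathbb U_j$ is determined by the keys of $z$ and $z_t$. Set $\phi_t=0$ if $t\notin\mathbb U_j$. Otherwise let $\phi_t$ have the block $\Sigma_Q^{1/2}\varphi(z_t)$ for each node $Q$ containing $t$, multiplied by $\sqrt\Omega$ if the level of $Q$ is at most $j$. All other blocks are zero. Indexing nodes by level and creation time makes $\phi_t$ an $\mathcal F_{t-1}$-measurable vector in a fixed space.

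The samples of $\mathbb U_j$ share their nodes up to level $j$. These levels contribute a matrix of rank at most $D$ and trace at most $CN\Omega$ to the Gram matrix of the $\phi_t$. The remaining levels contribute $\sum_{Q\in\mathbb O_j}K_Q$. By subadditivity and (13),
$$\log\det(\mathbf W_n/\sigma_\epsilon^2)\le CDL(1+\Gamma_{Q_j}).$$

The working prediction error is uncorrelated with each working label. With the query again counted as a member, this reads $\sigma_\epsilon^2a_t=\sum_Q(K_Q\ell)_t$. For $t\in Q$, we have $(K_Q\ell)_t=\varphi(z_t)^T\Sigma_Q^{1/2}u_Q$ for a vector $u_Q$ of norm $\|\ell\|_Q$.

Let $u$ have the blocks $u_Q$ on $\mathbb O_j$, the blocks $u_Q/\sqrt\Omega$ on the nonempty nodes among $Q_0,\dots,Q_j$, and zeros elsewhere. Then $\phi_t^Tu=\sigma_\epsilon^2a_t$ on $\mathbb U_j$. By (10) and (11), $\|u\|_{\mathbf W_n}^2\le\sigma_\epsilon^2(w_j+v/\Omega)$. Cauchy–Schwarz and (15) now give
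$$\Big|\sum_{t\in\mathbb U_j}a_t\epsilon_t\Big|\le C\sqrt{(DL+\beta)(w_j+v/\Omega)(1+\Gamma_{Q_j})}.$$
Since $1+\Gamma_{Q_j}\le2N(J+1)$, the sum over $j$ is at most $C\sqrt{DL+\beta}\,S$.

Taking a union bound over $(z,j)$, the total failure probability is at most
$$\big(|\mathbb G|+(J+1)|\mathbb G|^2+J|\mathbb G|\big)e^{-\beta/2}\le\delta.$$
As $\sqrt v\le S$, the claim follows for a sufficiently large constant $C_0$. ∎

*Proof of Corollary 4.1.* After $n$ events, (8) and (1) give $n\bar\eta^2\le C'\Phi L\,n^{d_0/(2\nu+d_0)}$. Solve for $n$. ∎

### B.5. The Benchmark and Other Kernels

*Proof of (1).* Partition the ball into at most $C'r^{-d_0}$ cells of diameter at most $r=n^{-1/(2\nu+d_0)}$. On each cell, approximate $g$ by its degree-$p$ Taylor polynomial if $h\ge r$, and by zero otherwise. The mean squared remainder is at most
$$\mathbb P(h<r)+C\,\mathbb E\big[(r/h)^{2p+2};\,h\ge r\big]\le Cr^{2\nu}.$$
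Hence $K^x$ is dominated by the sum of a matrix of rank at most $C'r^{-d_0}$ and trace $O(n)$, and a matrix of trace $O(nr^{2\nu})$. Since $V_n\le C\,\mathcal I(K^x)$, the rank and trace bounds give (1). ∎

*The variance of a small expert.* Let $\mathbf k$ be the covariances between $f(x)$ and at most $\bar N$ labels, so that $\|\mathbf k\|^2\le\bar N$. Projecting onto $f(x)$ shows that weights $a$ have mean squared error at least $(1-a^T\mathbf k)^2+\sigma_\epsilon^2\|a\|^2$. The minimum of this expression is $\sigma_\epsilon^2/(\sigma_\epsilon^2+\|\mathbf k\|^2)$. ∎

*Proof of Remark 4.1.* The lower inequality of Assumption 2.1 is used only in Step 3 of Lemma B.5. Since $\Xi$ does not involve $k$, that step may be applied to the Matérn-$\nu$ kernel instead.

For a Lipschitz kernel, $\mathbb E(f(x)-f(x'))^2\le2L_k\|x-x'\|$, so Lemma B.1 holds with $\nu=1/2$. Here $p=0$ and $k_Q=r_j$. In Appendix B.4, take $\Delta_Q[f]=f(c_Q)-f(c_{Q^-})$, and $\Delta_Q[f]=f(c_Q)$ at roots. These constants sum to $f$ along paths and have variance at most $\max(1,4L_k)\,r_j$. The rest of the proof is unchanged. ∎
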